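# Exact long-run error and KPZ fluctuations of the local exchange particle filter with large groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local exchange particle filter of Bolić et al. (2005) places $m$ groups of $M$ particles on a ring and passes $\theta$ particles from each group to a neighbour at every step. We consider strongly mixing hidden Markov models, with informative data satisfying an averaging condition. We find the exact asymptotics, as $M\to\infty$, of the time-averaged mean square error, the time-averaged reciprocal effective sample size and the bias rate of the log-likelihood estimate. They are given by one explicit function and are uniform over all $m$ and $\theta$. When $\theta$ and $M-\theta$ are both large, the filter is equivalent in these three respects to a bootstrap filter with $N_*$ particles, where $1/N_*=1/(Mm)+\sigma^2/(12\theta(M-\theta))$ and $\sigma^2$ is the variance rate of the bootstrap log-likelihood estimate. When the two terms are comparable and $m\to\infty$, the weights converge to the stochastic heat equation on a circle and the filtering error has a mixed normal limit. At long times, if the data average over the preceding window, the mixing variable is an exponential functional of a Brownian bridge.

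*Keywords:* hidden Markov model, particle filter, local exchange, effective sample size, directed polymer, KPZ equation

## 1. Introduction

The resampling step of the bootstrap particle filter [11] involves every particle, which makes the algorithm awkward to distribute. In the Local Exchange Particle Filter (LEPF) of Bolić et al. [4], each of $m$ processors resamples its own $M$ particles and sends $\theta$ particles to one neighbour on a ring. Someone running this algorithm on a long data record needs to know what its $N=Mm$ particles are worth, and how the answer depends on $M$, $m$ and $\theta$.

The closest earlier work is by Heine and Whiteley [14]. They proved a central limit theorem at fixed time as $m\to\infty$, and a time-uniform error bound of order $M^{-1/2}$. They also gave examples in which time-uniform convergence at rate $m^{-1/2}$ fails. Their study of the choice of $\theta$ and of the long-run effective sample size was numerical. Míguez and Vázquez [19] proved time-uniform convergence as $m\to\infty$ under an unverified hypothesis on the weights. Time-uniform bounds of order $N^{-1/2}$ are known when the effective sample size is controlled adaptively [25] or the interaction matrix has a large spectral gap [23]. Neither result applies to a long ring.

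We compute the long-run error to leading order in $M$. Under the assumptions of Section 2, and when $\theta$ and $M-\theta$ are large, it equals that of a bootstrap filter with $N_*$ particles, where
$$
\frac1{N_*}=\frac1{Mm}+\frac{\sigma^2}{12\,\theta(M-\theta)}. \tag{1}
$$
The model and data enter $N_*$ only through the constant $\sigma^2$ of the lognormal central limit theorem of Bérard, Del Moral and Doucet [2].

Section 2 describes the model and algorithm. Section 3 contains the main result, Theorem 1, which covers every $\theta$ and has (1) as a special case. Time tends to infinity first in that theorem, and no relation between $m$ and $M$ is imposed. Section 4 identifies the limit laws of the weights, the likelihood estimate and the filtering error when the two terms of (1) are comparable. Section 5 evaluates the function appearing in Theorem 1, and Section 6 discusses consequences for tuning.

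Several ingredients come from the theory of directed polymers. The link between free energy and overlap is due to [7, 8]. We compare the filter with Seppäläinen's inverse-gamma polymer [24], and our answer is a growth rate of the O'Connell–Yor polymer [22, 20]. Invariant measures for periodic versions of both are treated in [9]. The constant $1/12$ corresponds to the known free energy of the continuum polymer on a circle [5, 6], and Nakashima [21] obtained the matching high-temperature constant for independent environments on $\mathbb Z$. Replacement by inverse-gamma weights was used in [17], and our monotonicity in the noise variance is in the spirit of Kahane [15]. Section 4 uses the method of [3] in the scaling of [1].

The new step is a comparison whose error is small *relative to the overlap*, at every time and for every ring size. It tolerates the dependence between particles and the time variation caused by the data. To our knowledge, no exact long-run asymptotics were previously available for the LEPF.

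### Notation

Vectors are indexed by $\mathbb Z_m=\mathbb Z/m\mathbb Z$, with coordinatewise products and inequalities. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the usual inner product and norms, $e_k$ for the basis vectors, and $\mathcal I(u)=\|u\|_2^2/\|u\|_1^2$. For a sequence $a$, put $\mathsf A_n(a)=n^{-1}\sum_{p<n}a_p$. The digamma function is $\psi$. Constants $c,C>0$ and $r\in(0,1)$ may depend on the model, the data, the test function and any displayed subscript. They never depend on $M,m,\theta$ or time.

## 2. Filtering framework and the LEPF

A hidden Markov chain on a Polish space has initial law $\pi_0$ and transition kernel $f$. The observations $(y_n)_{n\ge0}$ are fixed, and the likelihoods $g_n=g(\cdot,y_n)$ are bounded and positive. We use the mixing condition of [14, 25].

**Assumption 1.** For some $c_0<\infty$ and all $n,x,x'$, we have $g_n(x)\le c_0g_n(x')$ and $f(x,\cdot)\le c_0f(x',\cdot)$.

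The prediction filters are defined by $\pi_{n+1}=\pi_n\bar Q_{n+1}$, where
$$
\bar g_n=g_n/\pi_n(g_n),\qquad \bar Q_{n+1}(x,\mathrm dx')=\bar g_n(x)f(x,\mathrm dx').
$$
Put $\bar Q_{p,n}=\bar Q_{p+1}\cdots\bar Q_n$, with $\bar Q_{n,n}$ the identity.

Let $m\ge2$ and $1\le\theta\le M-1$. Particle $i$ belongs to group $k(i)\in\mathbb Z_m$. In each group, $\theta$ fixed particles have destination $d(i)=k(i)-1$, and the other $M-\theta$ have $d(i)=k(i)$.

**Algorithm 1 (LEPF).** Set $W_0(k)=1$ and $\eta_0^k=\pi_0$. For $n=0,1,\dots$:

1. Sample $\zeta_n^i\sim\eta_n^{k(i)}$, $1\le i\le N$, independently given the past.
2. Define the weight $W_{n+1}(k)$ and the probability measure $\eta_{n+1}^k$ by
$$
W_{n+1}(k)\,\eta_{n+1}^k=\frac1M\sum_{i:\,d(i)=k}W_n(k(i))\,\bar Q_{n+1}(\zeta_n^i,\cdot). \tag{2}
$$

This is the algorithm of [14]. An implementation uses $g_n$ in place of $\bar g_n$, which multiplies all weights by a common deterministic factor. The quantities of interest are
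$$
\pi_n^N=\frac{\sum_iW_n(k(i))\,\delta_{\zeta_n^i}}{M\|W_n\|_1},\qquad N_n^{\rm eff}=\frac M{\mathcal I(W_n)},\qquad \bar\Gamma_n=\frac{\|W_n\|_1}m .
$$
These are the particle approximation of $\pi_n$, the effective sample size, and the ratio of the likelihood estimate to the true likelihood. We write $\mathbb E_n$ for conditional expectation given $\zeta_0,\dots,\zeta_{n-1}$, which determine $W_n$ and $\eta_n$.

For bounded $\varphi$, put $\varphi_{p,n}=\bar Q_{p,n}(\varphi-\pi_n(\varphi))$. By [2, Lemma 3.1 and Theorem 3.2], Assumption 1 gives functions $h_p$ such that
$$
C^{-1}\le\bar Q_{p,n}(1)\le C,\qquad \|\varphi_{p,n}\|_\infty\le Cr^{n-p}\|\varphi\|_\infty,\qquad \|\bar Q_{p,n}(1)-h_p\|_\infty\le Cr^{n-p}. \tag{3}
$$
In particular $\bar Q_{p+1}(h_{p+1})=h_p$ and $\pi_p(h_p)=1$. We also use a bound from [25], in the form of [14, Proposition 4]: for $a\ge1$,
$$
\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_{L^a}\le C_a\|\varphi\|_\infty\sum_{p\le n}r^{n-p}\,\big\|(N_p^{\rm eff})^{-1/2}\big\|_{L^a}. \tag{4}
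$$
Since $N_p^{\rm eff}\ge M$, taking $a=16$ shows that, for $\|\varphi\|_\infty\le1$ and any random variable $0\le A\le1$,
$$
\mathbb E\big[A\,|\pi_n^N(\varphi)-\pi_n(\varphi)|\big]\le M^{-1/4}\,\mathbb EA+CM^{-4}. \tag{5}
$$

Define
$$
s_n=\pi_n(h_n^2)-1,\qquad v_n=\sum_{p\le n}\pi_p(\varphi_{p,n}^2).
$$
The second quantity is the asymptotic variance of the bootstrap filter for $\varphi$.

Call a bounded sequence $(a_n)$ *regular with mean* $\bar a$ if, for each $\varepsilon>0$, the set of $p$ with $|L^{-1}\sum_{j=p}^{p+L-1}a_j-\bar a|>\varepsilon$ has upper density $o(1/L)$ as $L\to\infty$.

**Assumption 2.** The sequence $(s_n)$ is regular with mean $\sigma^2>0$.

**Remark 1.** If Assumption 1 holds uniformly over observation values and the data are generated by the model, then $(s_n)$ and $(v_n)$ are almost surely regular; see the Appendix. The identity $\bar g_n=h_n/f(h_{n+1})$ gives $\operatorname{Var}_{\pi_n}(\bar g_n)\le C(s_n+s_{n+1})$. Hence $\sigma^2>0$ unless the observations are uninformative on average. For the simplified model of [14, Section 5], $\sigma^2=\pi_0(g^2)/\pi_0(g)^2-1$.

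## 3. The long-run error

### 3.1. Statement of the main result

Put
$$
\rho=\frac\theta M,\qquad D=\rho(1-\rho),\qquad \kappa=\frac{MD}{\sigma^2}\in\Big[\frac1{2\sigma^2},\frac M{4\sigma^2}\Big].
$$
With $H=\{x\in\mathbb R^m:\sum_kx_k=0\}$, define
$$
\Omega_m(\kappa)=1-2\kappa\,\frac{\int_H(e^{x_1}-1)\exp(-\kappa\sum_ke^{x_k})\,\mathrm dx}{\int_H\exp(-\kappa\sum_ke^{x_k})\,\mathrm dx}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are numbers $\varepsilon_M\to0$ with the following property. For all large $M$, all $m\ge2$ and all $1\le\theta\le M-1$, every limit point as $n\to\infty$ of*
$$
\text{(a)}\quad-\frac2{\sigma^2n}\,\mathbb E\log\bar\Gamma_n\qquad\text{and of}\qquad\text{(b)}\quad\frac1n\sum_{p<n}\mathbb E\Big[\frac1{N_p^{\rm eff}}\Big]
$$
*lies between $(1-\varepsilon_M)\Omega_m(\kappa)/M$ and $(1+\varepsilon_M)\Omega_m(\kappa)/M$. If $\varphi$ is bounded and $(v_n)$ is regular with mean $\bar v>0$, the same holds, with $\varepsilon_M$ depending on $\varphi$, for*
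$$
\text{(c)}\quad\frac1{\bar v\,n}\sum_{p<n}\mathbb E\big[(\pi_p^N(\varphi)-\pi_p(\varphi))^2\big].
$$
*Moreover, as $\min(\theta,M-\theta)\to\infty$, uniformly in $m$,*
$$
\frac{\Omega_m(\kappa)}M\sim\frac1{Mm}+\frac{\sigma^2}{12\,\theta(M-\theta)}.
$$

**Remark 2.** Since $\int e^{sx-\kappa e^x}\mathrm dx=\Gamma(s)\kappa^{-s}$, Fourier inversion gives
$$
\Omega_m(\kappa)=1+2\kappa-2\,\frac{\int s\,\Gamma(s)^m\kappa^{-ms}\,\mathrm ds}{\int\Gamma(s)^m\kappa^{-ms}\,\mathrm ds},
$$
with both integrals along the line $\operatorname{Re}s=1$.

### 3.2. A polymer test function and the proof of the main result

Define
$$
Pu(k)=(1-\rho)u(k)+\rho u(k+1),\qquad P^*u(k)=(1-\rho)u(k)+\rho u(k-1).
$$
We replace the weights by $U_n(k)=W_n(k)\eta_n^k(h_n)$, which are within constant factors of $W_n(k)$. Then $U_0=1$, and integrating $h_{n+1}$ against (2) gives
$$
U_{n+1}(k)=\frac1M\sum_{i:\,d(i)=k}U_n(k(i))(1+\epsilon_n^i),\qquad 1+\epsilon_n^i=\frac{h_n(\zeta_n^i)}{\eta_n^{k(i)}(h_n)}\in[C^{-1},C]. \tag{6}
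$$
Under $\mathbb E_n$ the $\epsilon_n^i$ are independent and centred. Their variances are $S_n(k(i))$, where $S_n(k)=\eta_n^k(h_n^2)/\eta_n^k(h_n)^2-1$. Thus $\mathbb E_nU_{n+1}=PU_n$ and $C^{-1}PU_n\le U_{n+1}\le CPU_n$.

We next introduce auxiliary variables, independent of the particles, and write $\mathbf E$ for expectation over them. For $\mu\ge8$, let
$$
V(x)=\mu\big(\log(1-\rho+\rho e^x)-\rho x\big).
$$
Let $x\in H$ have density proportional to $\exp(-\sum_kV(x_k))$. Define positive vectors $z$ and $\tilde z$ by
$$
z(k-1)/z(k)=e^{x_k},\qquad \prod_kz(k)=1,\qquad \tilde z=P^*z.
$$
Let $\xi_k=(\mu-1)/\gamma_k$, where the $\gamma_k$ are Gamma$(\mu,1)$ variables, independent of each other and of $x$. Finally, for vectors $u>0$ and $v\ge0$, set
$$
\lambda(\mu)=\mathbf E\log\xi_1+\frac{\mathbf EV(x_1)}\mu,\qquad F(u)=\mathbf E\log\langle u,z\rangle,\qquad R(v,u)=\mathbf E\frac{\langle v,\tilde z^2\rangle}{\langle u,\tilde z\rangle^2}.
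$$
The *overlap* is
$$
R_n=\mathbb E\,R(U_n^2,U_n)=\mathbb E\,\mathbf E\,\mathcal I(U_n\tilde z)\le1.
$$
We also allow $\mu=\infty$, meaning $z=\xi=1$ and $\lambda=0$. In that case $R_n=\mathbb E\,\mathcal I(U_n)$.

Call $\mu$ *admissible* if $\mu\in[M/(2\sigma^2),2M/\sigma^2]\cup\{\infty\}$. We take $M\ge16\sigma^2$ throughout. Call a sequence $a$, depending on $(M,m,\theta,\mu)$, *negligible* if
$$
|\mathsf A_n(a)|\le\varepsilon_M\big(\mathsf A_n(R)+1/M\big)\quad\text{for all sufficiently large }n,
$$
where $0<\varepsilon_M\to0$ does not depend on $m$, $\theta$ or the admissible $\mu$. The threshold for $n$ may depend on all parameters.

The theorem follows from three propositions, proved in Sections 3.5, 5 and 3.6 respectively.

**Proposition 1.** *Under Assumptions 1 and 2 there are $\varepsilon_M\to0$ such that, for all $m,\theta$, all admissible $\mu$ and all sufficiently large $n$,*
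$$
\Big|\frac{\mathbb E\log\bar\Gamma_n}n-\lambda(\mu)-\frac12\Big(\frac1\mu-\frac{\sigma^2}M\Big)\mathsf A_n(R)\Big|\le\frac{\varepsilon_M}M\Big(\mathsf A_n(R)+\frac1M\Big). \tag{7}
$$

**Proposition 2.** *Fix $\kappa_0>0$, and let $m\ge2$, $\kappa\ge\kappa_0$ and $\rho\in(0,1)$ be arbitrary.*

1. *$\Omega_m(\kappa)\ge\max(1/m,\,c/\kappa)$, with $c>0$ depending only on $\kappa_0$.*
2. *As $\kappa\to\infty$, $\Omega_m(\kappa)\sim1/m+1/(12\kappa)$ uniformly in $m$.*
3. *Along every sequence of parameters with $\mu\to\infty$ and $\mu D/\kappa\to1$, we have $-2\mu\lambda(\mu)\sim\Omega_m(\kappa)$.*

**Proposition 3.** *Let Assumptions 1 and 2 hold and take $\mu=\infty$. Then $M\,\mathbb E[1/N_n^{\rm eff}]-R_n$ is negligible. If $(v_n)$ is regular with mean $\bar v$, then $M\,\mathbb E[(\pi_n^N(\varphi)-\pi_n(\varphi))^2]-\bar vR_n$ is also negligible.*

*Proof of Theorem 1.* With $\varepsilon_M$ from Proposition 1, define $\mu_\pm$ by $1/\mu_\pm=(\sigma^2\pm2\varepsilon_M)/M$. Both values are admissible for large $M$. For each choice, the unknown $\mathsf A_n(R)$ cancels from one side of (7). This leaves, for large $n$,
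$$
\lambda(\mu_+)-\varepsilon_MM^{-2}\le n^{-1}\mathbb E\log\bar\Gamma_n\le\lambda(\mu_-)+\varepsilon_MM^{-2}.
$$
By Proposition 2, $\lambda(\mu_\pm)\sim-\sigma^2\Omega_m(\kappa)/(2M)$ uniformly in $m,\theta$, and $\Omega_m(\kappa)\ge c/M$. This proves (a).

Now take $\mu=\infty$ in (7). By (a), all limit points of $\mathsf A_n(R)$ are $(1+o(1))\Omega_m(\kappa)$, uniformly in $m,\theta$. Proposition 3 then gives (b) and (c). The last assertion is part 2 of Proposition 2. $\square$

### 3.3. The stationary polymer

The first lemma is a periodic form of the Burke property in [24].

**Lemma 1.** *For $\rho\in(0,1)$ and $\mu\ge8$, the vector $\xi\tilde z$ divided by its geometric mean has the law of $z$. For every $u>0$, with an absolute implied constant,*
$$
F(u)+\lambda(\mu)=F(Pu)-\frac{1+O(\mu^{-1/2})}{2\mu}\,R(u^2,u). \tag{8}
$$

*Proof.* Put $a_k=\gamma_k\rho z(k-1)/\tilde z(k)$ and $b_k=\gamma_k(1-\rho)z(k)/\tilde z(k)$, so that $a_k+b_k=\gamma_k$. The map $(x,\log\gamma)\mapsto(x,\log b)$ preserves Lebesgue measure, and $(x,\log b)\mapsto(\log a,\log b)$ is affine. Hence $(\log a,\log b)$ has density proportional to $\prod_kb_k^\mu e^{-a_k-b_k}$ on the hyperplane
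$$
\sum_k\log(a_k/b_k)=m\log\big(\rho/(1-\rho)\big).
$$
This law is invariant under a cyclic shift of $b$ alone. With $z'=\xi\tilde z$,
$$
\frac{z(k-1)}{z(k)}=\frac{1-\rho}\rho\,\frac{a_k}{b_k},\qquad \frac{z'(k-1)}{z'(k)}=\frac{1-\rho}\rho\,\frac{a_k}{b_{k-1}},
$$
which proves the first claim.

The logarithm of the geometric mean of $z'$ has expectation $\lambda(\mu)$. With the probability vector $q=u\tilde z/\langle u,\tilde z\rangle$, we obtain
$$
F(u)+\lambda(\mu)=\mathbf E\log\langle u,\xi\tilde z\rangle=F(Pu)+\mathbf E\log\langle q,\xi\rangle.
$$
Given $q$, the variable $X=\langle q,\xi\rangle-1$ is centred with variance $\|q\|_2^2/(\mu-2)$. Its $L^6$ norm is at most $C\mu^{-1/2}\|q\|_2$ by the Marcinkiewicz–Zygmund inequality, and $\mathbf E(1+X)^{-2}\le C$ by convexity. Now (8) follows from Cauchy–Schwarz and
$$
|\log(1+X)-X+X^2/2|\le|X|^3\max\{1,(1+X)^{-1}\}. \tag{9}
$$
$\square$

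The next lemma supplies the uniformity in $m$. It shows that neighbouring values of $z$ stay sufficiently close under the weighting in $R$, whatever $u$ is. Put $\chi=P^*(z^2)/\tilde z^2-1\ge0$.

**Lemma 2.** *For admissible $\mu$ and all deterministic $u>0$, $v\ge0$,*
$$
\mathbf E\frac{\langle v,\chi\tilde z^2\rangle}{\langle u,\tilde z\rangle^2}\le\frac CM\,R(v,u), \tag{10}
$$
$$
R(Pv,Pu)\le(1+C/M)\,R(v,u). \tag{11}
$$

*Proof.* The case $\mu=\infty$ is trivial. Otherwise let $K=\mu D\ge1/(4\sigma^2)$. With $B=\rho e^x/(1-\rho+\rho e^x)$ we have $V'=\mu(B-\rho)$ and $V''=\mu B(1-B)$. Consequently
$$
V''(0)=K,\qquad V''\le K+|V'|,\qquad |V'''|\le V'',\qquad \chi(k)=\frac{V'(x_k)^2}{\mu K}. \tag{12}
$$
Fix $k$, put $J(x)=\tilde z(k)^2/\langle u,\tilde z\rangle^2$, and write $\mathbf E_J[\,\cdot\,]=\mathbf E[J\,\cdot\,]/\mathbf EJ$. For (10) it suffices to prove $\mathbf E_JV'(x_k)^2\le CK$.

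Changing $x$ to $x'$ changes $\log z$, and hence $\log\tilde z$, by a vector of oscillation at most $\|x-x'\|_1$. Thus
$$
|\log J(x)-\log J(x')|\le2\|x-x'\|_1. \tag{13}
$$
Define a probability vector $w(x)$ by
$$
w_j=\frac{(K^{-1/2}-x_j)_+}{\sum_l(K^{-1/2}-x_l)_+}.
$$
On $H$ the denominator is at least $mK^{-1/2}$, so $\sum_j|\partial_jw_j|\le\sqrt K$. Monotonicity of $V'$ and (12) give
$$
\sum_jw_jV'(x_j)\le V'(K^{-1/2})\le K\big(e^{K^{-1/2}}-1\big)\le C\sqrt K.
$$

Let $A=V'(x_k)_+$. The vector field $\Theta=A\,(e_k-w)$ is bounded, Lipschitz and tangent to $H$. The function $Je^{-\sum V(x_j)}$ decays exponentially, by (13) and $\sum_jV(x_j)\ge\mu\|x\|_1/2-\text{const}$. Integration by parts on $H$ therefore gives
$$
\mathbf E_J\Big[\sum_j\Theta_jV'(x_j)\Big]=\mathbf E_J\big[\operatorname{div}\Theta+\Theta\cdot\nabla\log J\big].
$$
The integrand on the left is at least $A^2-C\sqrt K A$. On the right, $\operatorname{div}\Theta\le K+A+\sqrt KA$ and $\Theta\cdot\nabla\log J\le4A$. Hence $\mathbf E_JA^2\le K+C\sqrt K\,\mathbf E_JA$, and so $\mathbf E_JA^2\le CK$.

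The reflection $x\mapsto-x$ replaces $\rho$ by $1-\rho$ in $V$ and preserves (13). It gives the same bound for $V'(x_k)_-$, proving (10).

For any probability vector $q$, Jensen's inequality gives
$$
\mathbf E\big[\xi_k^2/\langle q,\xi\rangle^2\big]\ge\exp(2\mathbf E\log\xi_1)\ge(1+C/M)^{-1}.
$$
By the invariance in Lemma 1,
$$
R(Pv,Pu)\le\Big(1+\frac CM\Big)\mathbf E\frac{\langle Pv,z^2\rangle}{\langle Pu,z\rangle^2}=\Big(1+\frac CM\Big)\mathbf E\frac{\langle v,(1+\chi)\tilde z^2\rangle}{\langle u,\tilde z\rangle^2}.
$$
Now apply (10). $\square$

### 3.4. Estimates for the overlap

We must replace $S_n(k)$ by $s_n$, and then $s_n$ by $\sigma^2$, at negligible cost.

**Lemma 3.** *Let $(c_i)$ be a probability vector, and let $\mathsf p_i$ be probability vectors on $\mathbb Z_m$ with $\|\mathsf p_i\|_2^2\le b$, all fixed under $\mathbb E_n$. Then $y=\sum_ic_i(1+\epsilon_n^i)\mathsf p_i$ satisfies*
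$$
\mathbb E_n\mathcal I(y)\le\mathcal I(\mathbb E_ny)+Cb\sum_ic_i^2.
$$

*Proof.* Put $y_0=\mathbb E_ny$ and $X=\|y\|_1-1$. By (6), $(1+X)^{-2}\le1-2X+CX^2$ and $\|y\|_2^2\le Cb$. Since $X$ and $y-y_0$ are centred,
$$
\mathbb E_n\mathcal I(y)\le\|y_0\|_2^2+\mathbb E_n\big[\|y-y_0\|_2^2+C\sqrt b\,|X|\,\|y-y_0\|_2+CbX^2\big].
$$
Independence gives $\mathbb E_nX^2\le C\sum c_i^2$ and $\mathbb E_n\|y-y_0\|_2^2\le Cb\sum c_i^2$. $\square$

**Lemma 4.** *For $n\ge L\ge1$ and $\|\varphi\|_\infty\le1$, there is a random vector $\Xi\ge0$ such that*
$$
U_n\,|\eta_n(\varphi)-\pi_n(\varphi)|\le Cr^LU_n+\Xi,\qquad \mathbb E_{n-L}\,\Xi^2\le\frac{C_L}M\,P^L(U_{n-L}^2),
$$
*where $\eta_n(\varphi)$ denotes the vector $(\eta_n^k(\varphi))_k$.*

*Proof.* By (2), for any bounded $\varphi'$ and $p\le n$,
$$
\mathbb E_p[W_n\eta_n(\varphi')]=P^{n-p}\big[W_p\,\eta_p(\bar Q_{p,n}\varphi')\big].
$$
If $\|\varphi'\|_\infty\le C$, the increment of this martingale from $p$ to $p+1$ has, at coordinate $k$, conditional variance at most
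$$
\frac C{M^2}\sum_iP^{n-p-1}(k,d(i))^2\,U_p(k(i))^2\le\frac CM\,P^{n-p}(U_p^2)(k).
$$
Since $U_{p+1}^2\le CP(U_p^2)$, these variances sum over $n-L\le p<n$ to at most $C_LM^{-1}P^L(U_{n-L}^2)(k)$.

Apply this twice. For $\varphi'=\varphi-\pi_n(\varphi)$, the value at time $n-L$ is bounded in modulus by $Cr^LP^LU_{n-L}$, by (3). For $\varphi'=h_n$, the martingale runs from $P^LU_{n-L}$ to $U_n$. Take $\Xi$ to be a constant times the sum of the moduli of the two total increments. $\square$

Define
$$
\delta_n=\sup_{\|\varphi\|_\infty\le1}\mathbb E\,R\big(U_n^2\,|\eta_n(\varphi)-\pi_n(\varphi)|,\,U_n\big).
$$

**Lemma 5.** *For admissible $\mu$, the sequences $\delta_n$ and $|R_{n+1}-R_n|$ are negligible. So is $(a_n-\bar a)R_n$, for any fixed regular sequence $a$ with mean $\bar a$.*

*Proof.* Since $U_n\ge C^{-L}P^LU_{n-L}$, Lemma 4 and (11) give
$$
\mathbb E\,R(\Xi^2,U_n)\le\frac{C_L}M\,\mathbb E\,R\big(P^L(U_{n-L}^2),P^LU_{n-L}\big)\le\frac{C_L}MR_{n-L}.
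$$
By Cauchy–Schwarz,
$$
\delta_n\le Cr^LR_n+C_LM^{-1/2}(R_n+R_{n-L}),\qquad n\ge L. \tag{14}
$$
As $L$ is arbitrary, $\delta_n$ is negligible.

Next apply Lemma 3 to $y=U_{n+1}\tilde z/\langle PU_n,\tilde z\rangle$, with $\mathsf p_i=e_{d(i)}$ and $b=1$. This gives
$$
\mathbb E_nR(U_{n+1}^2,U_{n+1})\le R\big((PU_n)^2,PU_n\big)+\frac CMR\big(P(U_n^2),PU_n\big).
$$
From $(Pu)^2\le P(u^2)$ and (11), we get $R_{n+1}\le(1+C/M)R_n$. Because $0\le R_n\le1$, this one-sided bound controls the total variation:
$$
\sum_{p<n}|R_{p+1}-R_p|\le1+\frac CM\sum_{p<n}R_p. \tag{15}
$$
This proves the second claim.

Finally fix $\varepsilon>0$, take $L=\lfloor\varepsilon M\rfloor$, and put $a_p^L=L^{-1}\sum_{j<L}a_{p+j}$. Shifting indices and using (15) gives, as $n\to\infty$,
$$
|\mathsf A_n((a-a^L)R)|\le C\varepsilon\,\mathsf A_n(R)+o(1).
$$
In $\mathsf A_n((a^L-\bar a)R)$, the times with $|a_p^L-\bar a|\le\varepsilon$ contribute at most $\varepsilon\mathsf A_n(R)$ in modulus. The remaining times have upper density $o(1/M)$ by regularity. Since $\varepsilon$ is arbitrary, the last claim follows. $\square$

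### 3.5. Comparison of growth rates

*Proof of Proposition 1.* Put
$$
q=\frac{U_n\tilde z}{\langle U_n,\tilde z\rangle},\qquad c_i=\frac{U_n(k(i))\,z(d(i))}{M\langle U_n,\tilde z\rangle},\qquad X=\sum_ic_i\epsilon_n^i.
$$
By (6), $\langle U_{n+1},z\rangle=\langle PU_n,z\rangle(1+X)$. Also $\sum_ic_i=1$ and
$$
\sum_{i:\,k(i)=k}c_i^2=\frac{q(k)^2(1+\chi(k))}M.
$$
Write $\sum_ic_i^2=\varsigma_0+\varsigma_1$, where $\varsigma_0=\|q\|_2^2/M\le1/M$ and $0\le\varsigma_1\le1$. By (10), $\mathbf E\varsigma_1\le CM^{-1}\mathbf E\varsigma_0$. The Marcinkiewicz–Zygmund inequality gives
$$
\mathbb E_n|X|^3\le C(\varsigma_0+\varsigma_1)^{3/2}\le C(M^{-1/2}\varsigma_0+\varsigma_1).
$$
Since $1+X\ge C^{-1}$, expansion (9) yields
$$
\mathbb E_nF(U_{n+1})=F(PU_n)-\frac1{2M}R(S_nU_n^2,U_n)+O(M^{-3/2})\,R(U_n^2,U_n).
$$
Eliminate $F(PU_n)$ using (8). By the definition of $S_n$, replacing it with $s_n$ inside $R$ costs at most $C\delta_n$ in expectation. Therefore
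$$
\mathbb EF(U_{n+1})-\mathbb EF(U_n)=\lambda(\mu)+\frac12\Big(\frac1\mu-\frac{s_n}M\Big)R_n+O\Big(\frac{\delta_n+M^{-1/2}R_n}M\Big).
$$
Sum over time and apply Lemma 5 with $a=s$. It remains to note that $F(U_n)-\log\bar\Gamma_n$ is bounded in $n$ for fixed parameters. Indeed, $|F(u)-\log\|u\|_1|\le\mathbf E\max_k|\log z(k)|<\infty$, and $U_n$ is comparable to $W_n$. $\square$

### 3.6. From the overlap to the filtering error

*Proof of Proposition 3.* Let $w_n=W_n/\|W_n\|_1$. Summing (2) and (6) over $k$ shows that, for $n\ge1$,
$$
w_n(k)=\frac{U_n(k)}{\|U_n\|_1}\cdot\frac{\pi_{n-1}^N(h_{n-1})}{\pi_{n-1}^N(\bar g_{n-1})\,\eta_n^k(h_n)}.
$$
The three factors in the last fraction lie in $[C^{-1},C]$, and each approximates an exact filter integral equal to $1$. By (5),
$$
\delta_n':=\mathbb E\,\Big\|w_n^2-\frac{U_n^2}{\|U_n\|_1^2}\Big\|_1\le C\big(\delta_n+M^{-1/4}R_n+M^{-4}\big). \tag{16}
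$$
This is negligible. The first claim follows because $M/N_n^{\rm eff}=\|w_n\|_2^2$.

Let $E_p=\pi_p^N(\varphi_{p,n})$ and $\Delta_{p,n}=E_p-\mathbb E_pE_p$. We have $\mathbb E_0E_0=0$ and, by (2), $\mathbb E_{p+1}E_{p+1}=E_p/\pi_p^N(\bar g_p)$. Hence
$$
\pi_n^N(\varphi)-\pi_n(\varphi)=\sum_{p\le n}\Delta_{p,n}+\mathrm{Rem}_n,\qquad \mathrm{Rem}_n=\sum_{p<n}E_p\Big(\frac1{\pi_p^N(\bar g_p)}-1\Big). \tag{17}
$$
Apply (5) with $A$ a constant multiple of $r^{-2(n-p)}E_p^2$, and bound $\mathbb EA$ by (3) and (4). Cauchy–Schwarz in $p$ then gives
$$
M\,\mathbb E\,\mathrm{Rem}_n^2\le CM^{-1/4}\sum_{p\le n}(n-p+1)r^{n-p}R_p+CM^{-3}, \tag{18}
$$
which is negligible. The $\Delta_{p,n}$ are martingale differences, with
$$
M\,\mathbb E_p\Delta_{p,n}^2=\sum_kw_p(k)^2\operatorname{Var}_{\eta_p^k}(\varphi_{p,n}). \tag{19}
$$
Consequently
$$
\Big|M\,\mathbb E\Big(\sum_{p\le n}\Delta_{p,n}\Big)^2-v_nR_n\Big|\le C\sum_{p\le n}r^{2(n-p)}\big(\delta_p+\delta_p'+|R_p-R_n|\big).
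$$
This is negligible by Lemma 5 and (16), and so is $(v_n-\bar v)R_n$. The cross term in $M$ times the square of (17) is negligible by Cauchy–Schwarz. $\square$

## 4. Fluctuations

We now consider sequences of parameters for which
$$
m\to\infty,\qquad \frac m\kappa=\frac{\sigma^2N}{\theta(M-\theta)}\to\beta^2\in(0,\infty). \tag{20}
$$
Then $M\to\infty$ and $m\le CM$. The relevant time scale is $\tau=m^2/D$, which satisfies $\tau/N\to\beta^2/\sigma^2$. Constants in this section may depend on the sequence and on a time horizon $T$ measured in units of $\tau$.

We identify a vector $u$ at time $p$ with the step function on $\mathbb T=\mathbb R/\mathbb Z$ equal to $u(k)$ on $[(k+\rho p)/m,(k+\rho p+1)/m)$. Let $Z$ be the Itô solution of
$$
\partial_tZ=\tfrac12\partial_x^2Z+\beta Z\dot{\mathcal W},\qquad Z_0=1, \tag{21}
$$
where $\dot{\mathcal W}$ is space-time white noise on $\mathbb T$. Its logarithm is the Hopf–Cole solution of the KPZ equation. By convention put $Z_\infty=e^{\beta\mathsf B}$, where $\mathsf B$ is a standard Brownian bridge, and define
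$$
\mathcal R_t=\frac{\int_{\mathbb T}Z_t^2}{(\int_{\mathbb T}Z_t)^2},\qquad t\in(0,\infty].
$$

**Theorem 2.** *Let Assumptions 1 and 2 and (20) hold, and let $n/\tau\to t\in(0,\infty]$. If $t=\infty$, assume also that*
$$
\frac1\tau\sum_{n-T\tau\le p<n}s_p\to T\sigma^2\qquad\text{for every }0<T<t. \tag{22}
$$

1. *If $t<\infty$, then $W_n\to Z_t$ in distribution in $L^2(\mathbb T)$. In particular $\bar\Gamma_n\to\int_{\mathbb T}Z_t$ in distribution.*
2. *For every $t\in(0,\infty]$, $N/N_n^{\rm eff}\to\mathcal R_t$ in distribution. If $\varphi$ is bounded and $\liminf v_n>0$ along the sequence, then jointly with this,*
$$
\sqrt{N/v_n}\,\big(\pi_n^N(\varphi)-\pi_n(\varphi)\big)\to\sqrt{\mathcal R_t}\;\mathcal N,
$$
*where $\mathcal N$ is standard normal and independent of $\mathcal R_t$.*

**Remark 3.** For $t<\infty$, (22) follows from Assumption 2. For $t=\infty$ it excludes times $n$ preceded by an atypical stretch of data. It holds for every such sequence if $s_p\to\sigma^2$.

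The proof uses a scaling limit that can be started at any time.

**Proposition 4.** *In the setting of Theorem 2, let $n_0\ge0$ satisfy $(n-n_0)/\tau\to T\in(0,\infty)$. Divide all the $U_p$ by $\|U_{n_0}\|_1/m$. Every subsequence has a further subsequence along which, for each fixed $L$, the functions $U_{n-L},\dots,U_n$ converge jointly in distribution in $L^2(\mathbb T)$ to a common limit. This limit is the solution at time $T$ of the equation in (21), started from a random probability measure independent of the noise. If $n_0=0$, the initial condition is $1$.*

*Proof of Theorem 2.* For $t<\infty$ take $n_0=0$. Lemma 4 with $\varphi$ a multiple of $h_n$, together with (23) below, shows that $W_n-U_n\to0$ in $L^2(\mathbb T)$ in probability. This proves part 1.

For $t=\infty$ we use the following known fact. Solutions of the equation in (21) are positive, and as $T\to\infty$ the law of $Z_T/\int Z_T$ converges to that of $Z_\infty/\int Z_\infty$, uniformly over initial probability measures. This is [12, Theorem 2.3 and Remark 2.6], written there for $\beta=1$. The proof does not use the value of $\beta$; see also [9, Section 1.2 and Proposition 1.4]. By Proposition 4, the normalised profiles at time $n$ are tight in $L^2(\mathbb T)$, and every limit law is a time-$T$ law for every $T$. It is therefore the stationary law.

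In both cases, for fixed $L$, the variables $m\mathcal I(U_p)$, $n-L\le p\le n$, converge jointly to the same variable $\mathcal R_t$.

Next take $\mu=\infty$. We claim that $\sup_pR_p\le C/m$. The numbers $b_l=m\|P^le_0\|_2^2$ satisfy $b_l\le C(1+\sqrt{\tau/(l+1)})$, as shown in the next proof. Lemma 3 with $\mathsf p_i=P^le_{d(i)}$ gives
$$
\mathbb E\,\mathcal I(P^lU_{p+1})\le\mathbb E\,\mathcal I(P^{l+1}U_p)+Cb_lR_p/N.
$$
Iterating $\ell=\min(p,\lfloor c\tau\rfloor)$ times yields
$$
R_p\le\mathbb E\,\mathcal I(P^\ell U_{p-\ell})+\frac CN\sum_{l<\ell}b_lR_{p-1-l}.
$$
Choose $c$ so small that the coefficients in the sum add up to at most $1/2$. The first term equals $1/m$ if $\ell=p$, and is otherwise at most $b_\ell/m\le C/m$. This proves the claim.

By (14) and (16), we now have $m(\delta_p+\delta_p')\to0$ for $n-L\le p\le n$. Hence $N/N_n^{\rm eff}-m\mathcal I(U_n)\to0$ in probability.

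By (17)–(19), $\sqrt N(\pi_n^N(\varphi)-\pi_n(\varphi))$ differs from $\sqrt N\sum_{p=n-L}^n\Delta_{p,n}$ by $O(r^L)+o(1)$ in $L^2$. Reveal the particles in this last sum one at a time. The resulting martingale has increments bounded by $C\max_p(m\|w_p\|_2^2/M)^{1/2}$, which tends to zero in $L^2$. By (19), its total conditional variance is
$$
m\mathcal I(U_{n-L})\sum_{p=n-L}^n\pi_p(\varphi_{p,n}^2)+o_{\mathbb P}(1).
$$
The leading term is known before these particles are drawn, and is bounded away from zero if $L$ is large. Divide the martingale by its square root and apply the martingale central limit theorem [13, Corollary 3.1], conditionally on $\zeta_0,\dots,\zeta_{n-L-1}$. Letting $L\to\infty$ completes the proof. $\square$

*Proof of Proposition 4.* Relabel time so that $n_0=0$. The accompanying rotation of $\mathbb T$ converges along a subsequence and can be ignored. Write $|u|^2=\|u\|_2^2/m$, and for $-m/2<j\le m/2$ put
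$$
\hat U_p(j)=\frac1m\sum_kU_p(k)e^{-2\pi\mathrm ij(k+\rho p)/m}.
$$
Then $|\hat U_0(j)|\le1$, and (6) becomes
$$
\hat U_{p+1}(j)=\omega_j\hat U_p(j)+\frac1N\sum_iU_p(k(i))\,\epsilon_p^i\,e^{-2\pi\mathrm ij(d(i)+\rho(p+1))/m},
$$
where $\omega_j=e^{-2\pi\mathrm ij\rho/m}(1-\rho+\rho e^{2\pi\mathrm ij/m})$. These multipliers satisfy
$$
\tau(\omega_j-1)\to-2\pi^2j^2,\qquad |\omega_j|^2=1-4D\sin^2(\pi j/m)\le e^{-16j^2/\tau}.
$$
Since $m\le\sqrt\tau$, we get $b_p=\sum_j|\omega_j|^{2p}\le C(1+\sqrt{\tau/(p+1)})$.

*Moments.* Put $a_p=(\mathbb E|U_p|^8)^{1/4}$. Solve the recursion and apply Burkholder's inequality in Hilbert space, with one increment per particle. This gives
$$
a_p\le2b_p+\frac C\tau\sum_{l<p}b_{p-1-l}\,a_l.
$$
The Gronwall inequality for a square-root kernel yields
$$
a_p\le C\sqrt{\tau/(p+1)},\qquad p\le2T\tau. \tag{23}
$$

*Tightness.* By (23) and Burkholder's inequality, for each fixed $j$,
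$$
\mathbb E|\hat U_p(j)-\hat U_{p'}(j)|^8\le C_j\big(|p-p'|/\tau\big)^2.
$$
So each mode is tight on the time scale $\tau$, with continuous limits. Put $b_p^{>J}=\sum_{|j|>J}|\omega_j|^{2p}$. Orthogonality of the increments gives
$$
\mathbb E\sum_{|j|>J}|\hat U_p(j)|^2\le b_p^{>J}+\frac C\tau\sum_{l<p}b_{p-1-l}^{>J}\,a_l.
$$
For each $\varepsilon>0$, the right side tends to zero as $J\to\infty$, uniformly over $\varepsilon\tau\le p\le2T\tau$.

Along a subsequence we therefore have joint convergence to a process $Z$ in three senses: uniformly for each mode, in $L^2([0,T]\times\mathbb T)$, and in $L^2(\mathbb T)$ at the times $n-L,\dots,n$. The limit $Z_0$ is a probability measure, and $\mathbb E\int Z_s^2\le Cs^{-1/2}$.

*Identification.* Let $\phi$ be a real trigonometric polynomial. The martingale part of $m^{-1}\sum_kU_p(k)\phi((k+\rho p)/m)$ has predictable bracket
$$
\frac1N\sum_{l<p}\frac1m\sum_kS_l(k)U_l(k)^2\Big(\phi\Big(\frac{k+\rho l}m\Big)^2+O(1/m)\Big).
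$$
Lemma 4 and (23) let us replace $S_l(k)$ by $s_l$, with an error vanishing in $L^1$. By (22), the bounded functions $u\mapsto s_{\lfloor u\tau\rfloor}$ converge weak-$*$ to $\sigma^2$ on $[0,T]$. The bracket at time $s\tau$ thus converges to $\beta^2\int_0^s\int Z^2\phi^2$.

The bound (23) supplies uniform integrability. It follows that
$$
\int\phi Z_s-\int\phi Z_0-\frac12\int_0^s\!\!\int\phi''Z
$$
is a continuous martingale with that bracket. Martingale representation, as in [16, 3], makes $Z$ a mild solution of the equation in (21), with a white noise independent of $Z_0$. Such a solution is unique in the class $\mathbb E\int Z_s^2\le Cs^{-1/2}$, by the Itô isometry and the same Gronwall inequality. $\square$

## 5. A closer look at the function $\Omega_m$

This section proves Proposition 2, and its constants depend only on $\kappa_0$. Define
$$
\Omega_\infty(\kappa)=1+2\kappa-2\psi^{-1}(\log\kappa).
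$$
The classical relations $a-\frac12<e^{\psi(a)}<a$ and $e^{\psi(a)}=a-\frac12+\frac1{24a}+O(a^{-2})$ give
$$
0<\Omega_\infty<1,\qquad \Omega_\infty(\kappa)=\frac1{12\kappa}+O(\kappa^{-2})\quad(\kappa\to\infty). \tag{24}
$$

By reflection we may assume $\rho\le1/2$. We parametrise $V$ by $\rho$ and $K=\mu D$, and include the limiting case $\rho=0$, where $V(x)=K(e^x-1-x)$. In that case $1-2\mathbf EV(x_1)=\Omega_m(K)$.

Let $\nu$ be the exponential tilt of $e^{-V}$ with total mass one and mean zero. Below, $G_a$ and $G_b$ are independent gamma variables with shapes $a$ and $b$.

If $\rho=0$, then $\nu$ is the law of $\log(G_a/K)$ with $\psi(a)=\log K$. Hence $1-2\nu(V)=\Omega_\infty(K)$.

If $\rho>0$, then $\nu$ is the law of $\log\{(1-\rho)G_a/(\rho G_b)\}$, where $a+b=\mu$ and, for some $y>0$,
$$
\psi(a)=\log(\rho y),\qquad \psi(b)=\log((1-\rho)y).
$$
Solving for $a$ and $b$ and adding gives
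$$
\mu-1=y-\tfrac12\big(\Omega_\infty(\rho y)+\Omega_\infty((1-\rho)y)\big),
$$
so $\mu-1<y<\mu$. Also $\nu(V)/\mu=\psi(\mu)-\log y$ and $\mathbf E\log\xi_1=\log(\mu-1)-\psi(\mu)$. Therefore
$$
\Lambda:=-2\mu\,\mathbf E\log\xi_1-2\nu(V)=2\mu\log\frac y{\mu-1}=\big(1+O(1/\mu)\big)\big(\Omega_\infty(\rho y)+\Omega_\infty((1-\rho)y)\big). \tag{25}
$$

The effect of finite $m$ is given by a conditional limit estimate of the type in [10].

**Lemma 6.** *Let $m\ge5$ and $K\ge\kappa_0/2$. Suppose that either $\rho=0$, or $0<\rho\le1/2$ and $\mu\ge8$. Then*
$$
\Big|\mathbf EV(x_1)-\nu(V)+\frac1{2m}\Big|\le\frac C{m\sqrt K}.
$$

*Proof.* Terms involving $b$ are to be omitted when $\rho=0$. The formulae above give $cK\le a\le CK$ and $b\ge\max(a,(\mu-1)/2)$. Hence $\nu$ has variance $\varsigma^2=\psi'(a)+\psi'(b)\le C/K$, and the gamma moment formulae give $\nu(e^{2x})\le C$.

We use two standard facts about centred log-concave densities on $\mathbb R$ [18, Section 5]. Their absolute moments of any fixed order are bounded by a constant times the corresponding power of the standard deviation. Their value at $0$ is at least a constant divided by the standard deviation.

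The density of $x_1$ relative to $\nu$ is $\varrho(x)=\nu^{*(m-1)}(-x)/\nu^{*m}(0)$. The product formula for the gamma function gives
$$
|\hat\nu(t)|^{-2}=\prod_{j\ge0}\Big(1+\frac{t^2}{(a+j)^2}\Big)\Big(1+\frac{t^2}{(b+j)^2}\Big)\ge1+\varsigma^2t^2.
$$
By Fourier inversion, $|(\nu^{*(m-1)})''|\le C\varsigma^{-3}m^{-3/2}$. Log-concavity gives $\nu^{*m}(0)\ge c/(\varsigma\sqrt m)$. Thus $|\varrho''|\le C/(m\varsigma^2)$.

Expand $\varrho$ to first order at $0$. The identities $\nu(\varrho)=1$ and $\nu(x\varrho)=\mathbf Ex_1=0$ force $\varrho(0)=1+O(1/m)$ and $\varrho'(0)=O(1/(m\varsigma))$. Hence
$$
|\varrho(x)-1|\le C(1+x^2/\varsigma^2)/m.
$$

Integration by parts gives $\mathbf E[x_1V'(x_1)]=1-1/m$ and $\nu(xV')=1$. So the quantity to be bounded is $\nu\big((\varrho-1)(V-xV'/2)\big)$. From $|V'''|\le V''\le4Ke^x$ we get
$$
|V-xV'/2|\le CK|x|^3(1+e^x).
$$
Cauchy–Schwarz now gives the bound $CK\varsigma^3/m\le C/(m\sqrt K)$. $\square$

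*Proof of Proposition 2.* First keep $m$ fixed. If $K\to K_*\in(0,\infty)$ and $\mu\to\infty$, then $\rho\to0$ and $V\to K_*(e^x-1-x)$. If instead $K\to\infty$, then $V(x/\sqrt K)\to x^2/2$ uniformly in $\rho\in[0,1/2]$. Both convergences are locally uniform, and convexity supplies a linear lower bound outside a compact set.

We apply dominated convergence and use $-2\mu\mathbf E\log\xi_1\to1$. In the first case, $-2\mu\lambda(\mu)$ and $\Omega_m(K)$ both tend to $\Omega_m(K_*)$. In the second case both tend to $1/m$.

Taking $u=1$ in (8) gives
$$
-2\mu\lambda(\mu)=(1+o(1))\,\mathbf E\,\mathcal I(\tilde z)\ge(1+o(1))/m.
$$
Hence $\Omega_m\ge1/m$. This proves all three parts when $m$ is bounded.

For $m\ge5$, Lemma 6 gives
$$
\Omega_m(\kappa)=\Omega_\infty(\kappa)+\frac1m+O\Big(\frac1{m\sqrt\kappa}\Big),\qquad -2\mu\lambda(\mu)=\Lambda+\frac1m+O\Big(\frac1{m\sqrt K}\Big). \tag{26}
$$
The first relation and $\Omega_m\ge1/m$ imply $\Omega_\infty\le C\Omega_m$. Together with (24), this proves part 1. The same relation and (24) prove part 2.

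For part 3 it remains to treat subsequences with $m\to\infty$. Both error terms in (26) are then at most $Cm^{-1/2}(1/m+1/\kappa)=o(\Omega_m(\kappa))$. So it suffices to check that $\Lambda\sim\Omega_\infty(\kappa)$. If $\kappa\to\infty$, then (24) and (25) give $\Lambda\sim1/(12yD)\sim1/(12\kappa)$. If $\kappa\to\kappa_*<\infty$, then $\rho y\to\kappa_*$ and $(1-\rho)y\to\infty$, so $\Lambda\to\Omega_\infty(\kappa_*)$. $\square$

## 6. Interpretation of results and discussion

### 6.1. Consequences for tuning

The following statements hold to leading order in $M$, under the hypotheses of Theorem 1.

*Number of processors.* When $\theta$ and $M-\theta$ are large, distributing the filter multiplies its long-run mean square error by
$$
1+\frac{\sigma^2N}{12\,\theta(M-\theta)}.
$$
The speed-up is linear while $m\ll\kappa$, and efficiency has fallen to one half at $m=12\kappa$. Under (20) the loss also changes the shape of the error distribution, by Theorem 2.

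*Number of particles exchanged.* By Proposition 2, $\theta=\lfloor M/2\rfloor$ is asymptotically optimal for every $m$. This matches the numerical observation in [14] for a different quantity, the fixed-time asymptotic variance. Even with this choice, $N_*$ is at most $3M^2/\sigma^2$. For fixed $\theta$, the gain over one processor is the factor $1/\Omega_m(\theta/\sigma^2)$. By (26), it tends to $1/\Omega_\infty(\theta/\sigma^2)$ as $m\to\infty$.

*Fixed group size.* For each sufficiently large fixed $M$, quantities (b) and (c) of Theorem 1 have all their limit points above $c/M^2$, whatever $m$ is. Time-uniform convergence as $m\to\infty$ is then impossible at any rate, and the weight hypothesis of [19] fails for this exchange pattern.

### 6.2. Concluding remarks

We have not obtained a rate for $\varepsilon_M$, so Theorem 1 does not say how large $M$ must be for a given accuracy. Assumption 1 excludes most models on noncompact state spaces, including the stochastic volatility model simulated in [14]. When $m/\kappa\to\infty$, Theorem 1 determines the long-run mean of $1/N_n^{\rm eff}$, but we have not identified its law. Finally, the explicit invariant law in Lemma 1 relies on each group sending to exactly one neighbour. Extending the comparison to other networks would require a proof of Lemma 2 without that law.

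## Appendix A. Auxiliary proof

**Lemma 7.** *Suppose Assumption 1 holds with the same $c_0$ for every observation value. Let the data $(Y_n)$ be either a stationary process with exponentially decaying strong mixing coefficients, or the observation process of the model itself. Then for each bounded $\varphi$, the sequences $(s_n)$ and $(v_n)$ are almost surely regular, with deterministic means.*

*Proof.* Consider the stationary case and extend the process to $\mathbb Z$. Let $a$ denote either sequence. By (3), restarting the filter from $\pi_0$ at time $p-L$ changes $\pi_j$ by at most $Cr^{j-p+L}$ in total variation, for $j\ge p-L$. Make this restart, replace $h_p$ by $\bar Q_{p,p+L}(1)$, and keep only the last $\lfloor L/2\rfloor$ terms of $v_p$. This shows that, for $L\le p$, the number $a_p$ is within $Ce^{-cL}$ of a fixed bounded function of $(Y_{p-L},\dots,Y_{p+L})$.

As $L\to\infty$ these functions converge uniformly. Their limit is a stationary ergodic sequence $a_p^*$ with $a_p-a_p^*\to0$. Put $\bar a=\mathbb Ea_0^*$.

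By the approximation and mixing, the covariance between products of at most three terms $a_p^*-\bar a$ decays exponentially in the time gap separating them. Expanding the fourth power therefore gives
$$
\mathbb E\Big(\sum_{p<L}(a_p^*-\bar a)\Big)^4\le CL^2.
$$
By Markov's inequality and the ergodic theorem, the exceptional set in the definition of regularity has upper density at most $C\varepsilon^{-4}L^{-2}$, almost surely for all $L$ and all rational $\varepsilon>0$.

Finally suppose the data come from the model. The kernel $f$ satisfies Doeblin's condition, so the stationary version of the model mixes exponentially. The law $\pi_0f$ is at most $c_0$ times the invariant law of $f$. Hence the law of $(Y_n)_{n\ge1}$ is absolutely continuous with respect to the stationary one. The influence of $Y_0$ on $a_p$ tends to zero, and the claim follows. $\square$
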